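\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}
\title{Learning Mixtures of Noisy Ellipsoids in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Principal Ellipsoid Analysis (PEA) treats each cluster as a noisy sample from part of an ellipsoid. Its theory does not say whether the ellipsoids that generated the data can be recovered, or at what cost. We prove that, for any fixed number of clusters, they can be recovered at the rate $n^{-1/2}$, with running time and sample size polynomial in the dimension. Each cluster has its own unknown Gaussian noise covariance and its own nonparametric distribution on the surface, which may cover only a small cap. The ellipsoids may cross, and the noise may be much larger than they are. Polynomial learnability continues to hold with no separation between the parameters. This contains the polynomial learnability of the means and covariances of Gaussian mixtures as a special case. The algorithm uses convex programming to find differential operators that annihilate the data distribution, and reads the parameters from their symbols. We also show that, when the covariances have invertible differences, a differential operator extracts each cluster exactly from the mixture. With equal covariances, the cluster weights in general admit no polynomial rate.
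\end{abstract}
{\bf Keywords:} Clustering, Ellipsoid Fitting, Semiparametric Mixtures, Method of Moments, Weyl Algebra.

\section{Introduction}
A useful model of a cluster must be flexible enough to describe curved data and rigid enough to be learned. Gaussian mixtures meet the second requirement: for a fixed number of components, their parameters can be learned in polynomial time however much the components overlap \citep{mv,bs}. Clusters that lie near general smooth surfaces meet the first, but under Gaussian noise of fixed size even one such surface can be estimated only at a logarithmic rate \citep{gen}. The noise variance is similarly hard to estimate when the signal is unstructured \citep{mat}.

\citet{pea} proposed a middle course, in which each cluster consists of noisy observations of a region of an ellipsoid. Their method, PEA, minimizes a nonconvex loss by coordinate descent. They prove uniform concentration of that loss and, for one ellipsoid, convergence of its global minimizer to a population minimizer that is assumed to be unique. This leaves open the question behind the proposal: does the ellipsoidal restriction make the clusters reliably and efficiently learnable? The descent need not reach a global minimizer, and under noise the true ellipsoid is not the population minimizer.

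Later work includes other fitting algorithms \citep{md}, a parametric model for one noisy ellipsoid \citep{sd}, and an EM algorithm for a parametric mixture of thin ellipsoidal shells \citep{bgp}. Adjusted least squares removes the bias due to Gaussian noise whose covariance is known up to a scalar \citep{kmv,um}. \citet{gmss} obtain root-$n$ estimates of the equations of an algebraic set, such as a union of ellipsoids, when all observations share one known covariance. These debiasing methods do not apply when the correction depends on the hidden label. \citet{cg} allow unknown noise with independent coordinates, for a single sphere. \citet{cn} allow cluster-specific noise around flat supports; they prove identifiability and, in fixed dimension, rates for a parametric subfamily.

We answer the question affirmatively for Gaussian noise. Fix a bound $k$ on the number of clusters. From $n$ observations in $\R^p$ we recover the number of clusters, every ellipsoid and every noise covariance, with error $\mathrm{poly}(p)/\sqrt n$ and in time $n\cdot\mathrm{poly}(p)$. The dependence on all conditioning parameters is also polynomial. The distributions on the surfaces are infinite-dimensional nuisance parameters, and are never estimated. Identifiability results for continuous Gaussian mixtures go back to \citet{bk}, but we know of no earlier polynomial rate for the present model, even for two ellipses in the plane with unlimited computation.

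The algorithms of \citet{mv} and \citet{bs} project to low dimension. That is of no help here, since a projected ellipsoid fills a solid region and no longer satisfies an equation. Instead we use a noncommutative version of Generalized PCA \citep{vms}, with annihilating differential operators in the role of vanishing polynomials. The closest technique is due to \citet{lm}, who isolate one Gaussian from a mixture by applying geometrically increasing powers of differential operators to a generating function, and then analyze a sum-of-squares relaxation. We borrow their device of increasing powers. Annihilators of distributions also appear as Stein operators \citep{agg}, and their symbols are a standard subject of $D$-module theory \citep{cou}. Our main new tool is Lemma~\ref{key}: a number of moment orders \emph{independent of the dimension} forces the symbol of every approximate annihilator to nearly vanish on the normals of each ellipsoid. As a result, we can search over operators, which is a convex problem.

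Section~\ref{motiv} gives a motivating example, and Section~\ref{method} describes the model and the algorithm. Section~\ref{theo} proves the main theorems. Section~\ref{clust} turns to cluster labels and weights, and Section~\ref{con} concludes.

\section{Motivating Example}\label{motiv}
Let $X$ lie on the ellipsoid $|w\circ(x-\mu)|=1$, where $\circ$ is the entrywise product and $w$ has positive entries. We observe $Y=X+Z$, with independent noise $Z\sim\mathcal N(0,\Sigma)$ and $\Sigma\ne0$. The population loss of PEA at the true parameters is $\E(R-1)^2$, where $R=|w\circ(Y-\mu)|$. Since $\E R^2>1$, we have $\E R\le(\E R^2)^{1/2}<\E R^2$, and so
\[
\frac{d}{dt}\E(tR-1)^2\Big|_{t=1}=2(\E R^2-\E R)>0 .
\]
Thus the loss always decreases when the true ellipsoid is slightly inflated.

The density of $Y$ does, however, satisfy an exact equation. Consider two clusters on the spheres $|x-\mu_j|=r_j$, with noise covariances $s_jI$ and $s_1\ne s_2$. Let $f=f_1+f_2$ be the mixture density and put $L_j=|x+s_j\nabla-\mu_j|^2-r_j^2$. Whatever the distributions on the spheres, Lemma~\ref{kill} below gives
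\[
L_jf_j=0,\qquad L_2^3L_1f=0,\qquad L_1^2L_2f=8r_1^2(s_1-s_2)^2f_1 .
\]
The cube is needed because the operators do not commute. Writing $\xi$ for $\nabla$, the part of $L_2^3L_1$ of highest degree is $|x+s_2\xi|^6|x+s_1\xi|^2$. Its real zeros are the two subspaces $x=-s_j\xi$, which reveal the noise levels. The last identity shows that one cluster can even be computed from the mixture. The difficulty is that $f$ has many other annihilators, some depending on the unknown surface distributions, and that we know only finitely many of its moments approximately.

\section{Ellipsoid Analysis by Annihilating Operators}\label{method}
\subsection{Problem Formulation}
Let $p\ge2$. We observe independent draws $Y_1,\dots,Y_n$ from
\begin{equation}\label{model}
f=\sum_{j=1}^{k_0}f_j,\qquad f_j=\gamma_j*\varphi_{\Sigma_j},\qquad k_0\le k .
\end{equation}
Here $\varphi_\Sigma=\mathcal N(0,\Sigma)$, and $\gamma_j$ is a positive measure of mass $\pi_j$ on the ellipsoid $E_j=\{Q_j=0\}$, with $\sum_j\pi_j=1$. We write
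\[
Q_j(x)=q_j(x-\mu_j)-r_j^2,\qquad q_j(v)=v^\top A_jv,\qquad A_j\succ0,
\]
and fix the scale by making $Q_j$ \emph{monic}, that is, $(A_j)_{11}=1$. The parameters to be learned are $k_0$ and $\theta_j=(Q_j,\Sigma_j)$. The distinct matrices among the $\Sigma_j$ are denoted by $S_c$.

For a vector, matrix, polynomial or operator, $|\cdot|$ is the Euclidean norm of its coefficients. We put $\|P\|_{E_j}=\sup_{x\in E_j}|P(x)|$ and $D=9^k$. A single known number $\rho\ge p$ measures the conditioning of the problem.
\begin{itemize}
\item[A1] For each $j$, $|\mu_j|\le\rho$, the half-axes of $E_j$ have lengths in $[1/\rho,\rho]$, and $0\preceq\Sigma_j\preceq\rho I$.
\item[A2] For each $j$ and each polynomial $P$ of degree at most $D$, $\int P^2\,d\gamma_j\ge\rho^{-1}\|P\|_{E_j}^2$.
\item[A3] For $i\ne j$, either $|\Sigma_i-\Sigma_j|\ge1/\rho$, or $\Sigma_i=\Sigma_j$ and $|Q_i-Q_j|\ge1/\rho$.
\end{itemize}
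These assumptions hold for some $\rho$ whenever the $\theta_j$ are distinct and no $\gamma_j$ is carried by a proper algebraic subset of $E_j$. A condition such as A2 is needed, since a measure on the intersection of two ellipsoids determines neither. For a quantitative example, identify $E_j$ affinely with the unit sphere, and suppose that $\gamma_j$ dominates $b$ times the uniform probability on a cap of angular radius $a\le1$. Then A2 holds with $\rho=(p/a)^{C(k)}/b$ (Appendix~\ref{appA}), although the cap may be an exponentially small part of the surface. Assumption A3 is removed in Theorem~\ref{nosep}.

Throughout, $C$ denotes a constant that depends only on $k$ and may change from line to line. We write
\[
a\lesssim b\quad\text{to mean}\quad a\le\rho^Cb .
\]
Running times count arithmetic operations on real numbers.

\paragraph{Operators.} We regard $f$ as a linear functional on polynomials. For any such functional $u$, let $\|u\|_m$ be the Euclidean norm of the moment vector $(\langle u,x^\alpha\rangle)_{|\alpha|\le m}$, where $|\alpha|=\sum_a\alpha_a$. The Weyl algebra $\cD$ of operators $T=\sum c_{\alpha\beta}x^\alpha\partial^\beta$ acts on functionals by
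\[
\langle x_au,P\rangle=\langle u,x_aP\rangle,\qquad\langle\partial_au,P\rangle=-\langle u,\partial_aP\rangle .
\]
The \emph{degree} of $T$ is the largest $|\alpha|+|\beta|$ that occurs, and its \emph{order} is the largest $|\beta|$. When the degree is at most $d$ and the order is at most $m$, define the symbols
\[
\tau_d(T)=\sum_{|\alpha|+|\beta|=d}c_{\alpha\beta}x^\alpha\xi^\beta,\qquad\sigma_m(T)=\sum_{|\beta|=m}c_{\alpha\beta}x^\alpha\xi^\beta .
\]
Both are multiplicative, with the indices adding. For a symmetric matrix $\Sigma$, let $T\mapsto T^\Sigma$ be the automorphism of $\cD$ that sends $x$ to $x-\Sigma\partial$ and fixes $\partial$. It preserves degree, $(T^\Sigma)^{\Sigma'}=T^{\Sigma+\Sigma'}$, and
\begin{equation}\label{top}
\sigma_d(T^\Sigma)(x,\xi)=\tau_d(T)(-\Sigma\xi,\xi)\qquad\text{if }\deg T\le d .
\end{equation}
We attach to cluster $j$ the operator $L_j=Q_j^{-\Sigma_j}=Q_j(x+\Sigma_j\partial)$. For a list of clusters $J=(i_1,\dots,i_t)$ and an integer $d\ge0$, put
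\begin{equation}\label{K}
K_{J,d}=L_{i_t}^{m_t}\cdots L_{i_1}^{m_1},\qquad m_s=3^{s-1}(d+1).
\end{equation}
Its degree is $(3^t-1)(d+1)$.

\subsection{Optimization}
The input is an estimate $\hat f$ of the moments of $f$ up to order $5D$. Recall that a sum of squares of degree at most $2e$ has the form $v^\top\Gamma v$, where $v$ lists the monomials of degree at most $e$ and $\Gamma\succeq0$. Let $\mathrm{SOS}_{2e}(B)$ consist of those with $\tr\Gamma\le B$. Let $\cB$ be the ball of radius $2$ about $5\rho e_2$, where $e_1,\dots,e_p$ is the standard basis. We solve three problems in turn. The tuning constants $B_1$, $B_2$ and $1/\eta$ are powers of $\rho$ that are fixed in the proofs.

\begin{enumerate}
\item[P1] (Covariances.) Put $d=3^k-1$. For $\xi\in\cB$ and $z\in[0,36\rho^3]$, let $\Pi$ be the orthogonal projection onto the hyperplane $\{x:\xi^\top x=-z\}$. Compute
\[
\Phi(\xi,z)=\min_{T,V}\ \|T\hat f\|_{4D}+\big|\tau_d(T)(\Pi\,\cdot\,,\xi)-1-V\big|,
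\]
over $T$ with $\deg T\le d$ and $|T|\le B_1$, and $V(x)\in\mathrm{SOS}_d(B_1)$.

\item[P2] (Ellipsoids.) Given estimates $\hat S_c$, fix $c$. A \emph{guess} consists of an integer $\ell\ge1$ and a possibly empty list $c_1,\dots,c_t$ of indices other than $c$, with $t+\ell\le k$. Put
\[
m_s=3^{s-1}(4\ell+1),\qquad m=2\sum_{s\le t}m_s,\qquad w(\xi)=\prod_{s\le t}|(\hat S_{c_s}-\hat S_c)\xi|^{2m_s}.
\]
Compute
\[
\Psi=\min_{T,H,V}\ \|T^{-\hat S_c}\hat f\|_{4D}+\big|\sigma_m(T)-Hw-V\big| .
\]
Here $T$ has order at most $m$, degree at most $m+4\ell$ and $|T|\le B_2$. The sum of squares $H(x)=v(x)^\top\Gamma v(x)$ has degree at most $4\ell$ and $\tr\Gamma=1$, and $V(x,\xi)\in\mathrm{SOS}_{m+4\ell}(B_2)$.

\item[P3] (Refinement.) Let $\vartheta$ be a list of $k_0$ pairs, each a monic quadratic and a symmetric matrix. Form $T_j(\vartheta)=K_{J_j,5}L_j$ from these pairs, where $J_j$ lists the indices other than $j$. Solve approximately the equations
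\[
\hat F(\vartheta):=\big(\langle T_j(\vartheta)\hat f,x^\alpha\rangle\big)_{j\le k_0,\ |\alpha|\le4D}=0 .
\]
\end{enumerate}

Problems P1 and P2 minimize a convex function over a product of a ball and sets of positive semidefinite matrices with a trace constraint. The dimension, diameter and Lipschitz constant are all at most $\rho^C$. The projected subgradient method therefore solves them to additive accuracy $\rho^{-C}$ in time polynomial in $\rho$. In Algorithm~\ref{algo}, ``interpolate'' refers to the procedure of Lemma~\ref{interp}, which recovers quadratics from their unlabelled values at polynomially many points of $\cB$.

\begin{algorithm}[ht]
\caption{Learning a mixture of noisy ellipsoids}\label{algo}
\begin{algorithmic}
\State \textbf{Input}: $\hat f$, $k$, $\rho$ and a number of iterations $N\ge1$.
\State \textbf{Output}: a list of pairs $\hat\theta_j=(\hat Q_j,\hat\Sigma_j)$.
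\State \textbf{Step 1}: For $\xi\in\cB$, solve P1 to accuracy $B_1^{-3}$ for all $z$ in a grid of mesh $B_1^{-2}$. Estimate the set $\{\xi^\top S_c\xi\}_c$ by the grid points whose value exceeds $B_1^{-2}/2$. Interpolate to obtain the $\hat S_c$.
\State \textbf{Step 2}: For each $c$, solve P2 to accuracy $\eta$ for the guesses in order of increasing $\ell$, stopping at the first value at most $\eta^{1/2}$. Let $G$ be the polynomial whose coefficients form the column of $\Gamma$ with the largest diagonal entry. For $y\in\cB$, estimate the set $\{Q_j(y):\Sigma_j=S_c\}$ by the squared moduli of the complex roots of $t\mapsto G(y+te_1)$. Interpolate, and pair each resulting quadratic, made monic, with $\hat S_c$.
\State \textbf{Step 3}: Let $\vartheta^{(0)}$ be the list of all these pairs, and let $M^+$ be the pseudoinverse of the Jacobian $M=\hat F'(\vartheta^{(0)})$. Iterate $\vartheta^{(t+1)}=\vartheta^{(t)}-M^+\hat F(\vartheta^{(t)})$ and return $\vartheta^{(N)}$.
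\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}\label{theo}
\subsection{A Short Exposition on Annihilating Operators}
For a functional $u$, define $\langle u*\varphi_\Sigma,P\rangle=\langle u,\E P(\cdot+Z)\rangle$ with $Z\sim\mathcal N(0,\Sigma)$. Gaussian integration by parts, $\E[ZP(x+Z)]=\Sigma\,\E\nabla P(x+Z)$, gives
\begin{equation}\label{frame}
T(u*\varphi_\Sigma)=(T^\Sigma u)*\varphi_\Sigma
\end{equation}
for $T=x_a$. The identity is clear for $T=\partial_a$, so it holds for all $T\in\cD$.

\begin{lem}\label{kill}
Let $\gamma_j$ be any finite measure on $E_j$.
\begin{itemize}
\item[(a)] A product, in any order, of $m$ copies of $L_j$ and other operators of total degree less than $m$ annihilates $f_j$. In particular, $K_{J,d}Tf_j=0$ whenever $j\in J$ and $\deg T\le d$.
\item[(b)] If $T^{\Sigma_j}$ has order at most $m$ and $R(x)=\sigma_m(T^{\Sigma_j})(x,\nabla Q_j(x))$, then
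\[
L_j^mTf_j=(-1)^mm!\,(R\gamma_j)*\varphi_{\Sigma_j}.
\]
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{frame} we may replace $f_j$ by $\gamma_j$, $L_j$ by $Q_j$, and every other operator $T$ by $T^{\Sigma_j}$. Move the factors onto the test polynomial one at a time. Multiplication by $Q_j$ raises the power of $Q_j$ dividing it by one, and a derivative lowers that power by at most one. In (a) the final polynomial is thus divisible by $Q_j$, and integrates to zero. The statement about $K_{J,d}$ follows because $d+2(m_1+\dots+m_{s-1})=m_s-1$. For (b), note that on $E_j$ the polynomial $\partial^\beta(Q_j^mP)$ vanishes if $|\beta|<m$, and equals $m!(\nabla Q_j)^\beta P$ if $|\beta|=m$.
\end{proof}

In the rest of this section, all degrees are bounded in terms of $k$. Polynomials and operators then have at most $\rho^C$ coefficients. Hence $|TT'|\lesssim|T||T'|$, and $|T^\Sigma|\lesssim|T|$ when $|\Sigma|\lesssim1$. Also $\|Tu\|_{4D}\lesssim|T|\|u\|_{5D}$ when $\deg T\le D$. Under A1, the eigenvalues of $A_j$ lie in $[\rho^{-4},\rho^4]$, $r_j\in[1/\rho,\rho]$, and $\|f\|_{5D}\lesssim1$. We use these bounds without comment. The next two elementary lemmas are proved in Appendix~\ref{appA}.

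\begin{lem}\label{elem}
Suppose A1 holds.
\begin{itemize}
\item[(a)] $\|PP'\|_{E_j}\gtrsim\|P\|_{E_j}\|P'\|_{E_j}$.
\item[(b)] If $P$ has degree at most one in $x_1$, then $|P|\lesssim\|P\|_{E_j}$. If $P$ is homogeneous, then $|P|\lesssim\|P(\nabla Q_j)\|_{E_j}$.
\item[(c)] If $V=v^\top\Gamma v$ with $\Gamma\succeq0$, then $\tr\Gamma\lesssim|V|$.
\item[(d)] If $Q$ is a quadratic and $|Q-Q_j|\le\rho^{-C}$, then some affine bijection maps $E_j$ onto $\{Q=0\}$ and moves each point of $E_j$ by $\lesssim|Q-Q_j|$.
\end{itemize}
\end{lem}

\begin{lem}\label{interp}
Let $H_1,\dots,H_r$, with $r\le k$, be quadratics satisfying $|H_i|\lesssim1$ and $|H_i-H_j|\gtrsim1$ for $i\ne j$. Let $\omega\le\rho^{-C}$. Suppose that for any $y\in\cB$ we can obtain a finite set within Hausdorff distance $\omega$ of $\{H_1(y),\dots,H_r(y)\}$. Then $\rho^C$ such sets suffice to compute, in polynomial time, the number $r$ and all the $H_i$ with error $\lesssim\omega$.
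\end{lem}

The following inequality is used in all three steps of the algorithm. It applies to an arbitrary operator, whether or not it has the product form \eqref{K}.

\begin{lem}\label{key}
Suppose A1--A3 hold, and put $d_0=2\cdot3^k$. Let $\deg T\le d_0$, and let $T^{\Sigma_j}$ have order at most $m\le d_0$. Then $R(x)=\sigma_m(T^{\Sigma_j})(x,\nabla Q_j(x))$ satisfies
\[
\|R\|_{E_j}^2\lesssim|T|\,\|Tf\|_{4D}.
\]
\end{lem}
\begin{proof}
Let $J$ list the clusters other than $j$, and put $K=K_{J,d_0}$. Then $\deg K+d_0\le3^{k-1}(d_0+1)\le D$, and $KTf=KTf_j$ by Lemma~\ref{kill}(a).

For $i\ne j$ we have $L_i^{\Sigma_j}=Q_i(x+(\Sigma_i-\Sigma_j)\partial)$. This operator has order two if $\Sigma_i\ne\Sigma_j$, and order zero otherwise. Its symbol at $\xi=\nabla Q_j(x)$ is, respectively,
\[
W_i(x)=q_i\big((\Sigma_i-\Sigma_j)\nabla Q_j(x)\big)\qquad\text{or}\qquad W_i(x)=Q_i(x).
\]
In both cases $\|W_i\|_{E_j}\gtrsim1$, by A3 and Lemma~\ref{elem}(b). In the second case we use that $Q_i$ agrees on $E_j$ with $Q_i-Q_j$, which has no $x_1^2$ term. Let $b$ be the order of $K^{\Sigma_j}$. Its symbol at $\xi=\nabla Q_j(x)$ is a product $W$ of powers of the $W_i$, so Lemma~\ref{elem}(a) gives
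\begin{equation}\label{W}
\|W\|_{E_j}\gtrsim1 .
\end{equation}

Lemma~\ref{kill}(b) now gives $L_j^{b+m}KTf=\pm(b+m)!\,(WR\gamma_j)*\varphi_{\Sigma_j}$. Put $U=(WR)^{-\Sigma_j}L_j^{b+m}K$. By \eqref{frame},
\[
|\langle UTf,1\rangle|=(b+m)!\int(WR)^2\,d\gamma_j .
\]
Each of $\deg(WR)$, $b+m$ and $\deg K$ is at most $D$, so $\deg U\le4D$. Also $|U|\lesssim|T|$. The left side is therefore $\lesssim|T|\|Tf\|_{4D}$. By A2, Lemma~\ref{elem}(a) and \eqref{W}, the right side is $\gtrsim\|R\|_{E_j}^2$.
\end{proof}

\subsection{Finite Sample Properties of the Algorithm}
\begin{thm}\label{main}
Suppose A1--A3 hold. There is $C=C(k)$ such that the following statements are true.
\begin{itemize}
\item[(a)] If $\delta:=\|\hat f-f\|_{5D}\le\rho^{-C}$, then Algorithm~\ref{algo} runs in time $N\rho^C$ and returns exactly $k_0$ pairs. After relabelling,
\[
\max_j|\hat\theta_j-\theta_j|\le2^{-N}+\rho^C\delta .
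\]
\item[(b)] Let $\lambda\ge1$ and $n\ge\rho^C\lambda$. From $n$ observations one can compute, in time $n\rho^C$, a list that with probability at least $1-e^{-\lambda}$ has exactly $k_0$ pairs and, after relabelling, satisfies
\[
\max_j\big(|\hat Q_j-Q_j|+|\hat\Sigma_j-\Sigma_j|\big)\le\rho^C\sqrt{\lambda/n}.
\]
\end{itemize}
\end{thm}

By Lemma~\ref{elem}(d), the same bound holds for the Hausdorff distance between the fitted and true ellipsoids. The order $n^{-1/2}$ is optimal, since translating a mixture with $\Sigma_j=I$ by a vector $h$ gives Kullback--Leibler divergence at most $|h|^2/2$. We prove the theorem through one lemma for each step. Assumptions A1--A3 are in force in all three.

\begin{lem}\label{step1}
Let $0<\omega\le1$, $B_1=(\rho/\omega)^{C}$ with $C$ large, and $\delta\le B_1^{-5}$. For each $\xi\in\cB$, the set of grid points retained in Step 1 is within Hausdorff distance $\omega$ of $\mathcal Z=\{\xi^\top S_c\xi\}_c$.
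\end{lem}
\begin{proof}
Write $B=B_1$, and note that $\mathcal Z\subset[0,36\rho^3]$. First let $z$ have distance at least $\omega$ from $\mathcal Z$. Take a list $J$ of length $k$ that contains every cluster, with repetitions if necessary. Then $K_{J,0}f=0$ and
\[
\tau_d(K_{J,0})=\prod_{s=1}^kq_{i_s}(x+\Sigma_{i_s}\xi)^{3^{s-1}} .
\]
The quadratic form $q_i(v)-\rho^{-4}(\xi^\top v)^2/|\xi|^2$ is nonnegative, and hence a sum of squares. For $v=\Pi x+\Sigma_i\xi$ we have $\xi^\top v=\xi^\top\Sigma_i\xi-z$, a constant of modulus at least $\omega$. Each factor $q_i(\Pi x+\Sigma_i\xi)$ is thus $\kappa=\rho^{-4}\omega^2/|\xi|^2$ plus a sum of squares. Consequently, for $T=\kappa^{-d/2}K_{J,0}$, the polynomial $V=\tau_d(T)(\Pi\,\cdot\,,\xi)-1$ is a sum of squares. By Lemma~\ref{elem}(c), the pair $(T,V)$ is feasible if the exponent in $B$ is large. Hence $\Phi\lesssim B\delta$, and so $\Phi\le B^{-3}$.

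Next let $|z-\xi^\top\Sigma_j\xi|\le B^{-2}$ for some $j$. Suppose that a feasible pair $(T,V)$ has value at most $B^{-2}$. Then $\|Tf\|_{4D}\lesssim B^{-2}$. Lemma~\ref{key} with $m=d$, together with \eqref{top} and Lemma~\ref{elem}(b), gives
\[
|\tau_d(T)(-\Sigma_j\xi,\xi)|\lesssim B^{-1/2}.
\]
The point $x=-\Sigma_j\xi$ satisfies $|\Pi x-x|\le B^{-2}$, so also $|\tau_d(T)(\Pi x,\xi)|\lesssim B^{-1/2}$. On the other hand, $V\ge0$ implies $\tau_d(T)(\Pi x,\xi)\ge1-\rho^CB^{-2}$. These bounds conflict if the exponent in $B$ is large. Hence $\Phi>B^{-2}$.

Thus every retained point is within $\omega$ of $\mathcal Z$, and the grid point nearest to each element of $\mathcal Z$ is retained.
\end{proof}

\begin{lem}\label{step2}
Let $B_2$ be a sufficiently large fixed power of $\rho$. Suppose that $\delta\le\eta\le\rho^{-C}$ and that $|\hat S_c-S_c|\le\eta$ for all $c$. Then, for each $c$, Step 2 returns the quadratics $Q_j$ with $\Sigma_j=S_c$, in the correct number and with error $\lesssim\eta^{1/(16k)}$.
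\end{lem}
\begin{proof}
Put $I=\{j:\Sigma_j=S_c\}$ and $G_c=\prod_{j\in I}Q_j$.

\emph{The correct guess is accepted.} Take $\ell=|I|$. Let $J=(i_1,\dots,i_t)$ list the clusters outside $I$, and define $c_s$ by $S_{c_s}=\Sigma_{i_s}$. The operators $L_j$ with $j\in I$ commute, so $U=K_{J,4\ell}\prod_{j\in I}L_j^2$ annihilates $f$ by Lemma~\ref{kill}(a). The operator $U^{S_c}$ has order at most $m$ and degree at most $m+4\ell$, and
\[
\sigma_m(U^{S_c})=G_c(x)^2\prod_{s\le t}q_{i_s}\big((S_{c_s}-S_c)\xi\big)^{m_s}.
\]
Let $w_0$ be defined as $w$, but with the true covariances. Take $T=\rho^{2m}|G_c|^{-2}U^{S_c}$ and $H=G_c^2/|G_c|^2$. Since $\rho^4q_i(v)-|v|^2$ is a sum of squares, so is $V=\sigma_m(T)-Hw_0$. This triple is feasible for a suitable $B_2$, and its value is $\lesssim\eta$. The search therefore stops at some $\ell\le|I|$.

\emph{Any accepted solution nearly vanishes on the ellipsoids.} Let $(T,H,V)$ now be the accepted solution, for whichever guess. We have $\|T^{-S_c}f\|_{4D}\lesssim\eta^{1/2}$ and $\deg T\le3^t(4\ell+1)-1\le d_0$. For $j\in I$, Lemma~\ref{key} applied to $T^{-S_c}$ shows that $|\sigma_m(T)(x,\nabla Q_j(x))|\lesssim\eta^{1/4}$ on $E_j$. Since $V\ge0$,
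\[
0\le H(x)\,w(\nabla Q_j(x))\lesssim\eta^{1/4}\qquad(x\in E_j).
\]
By A3 and Lemma~\ref{elem}(a,b), $\|w(\nabla Q_j)\|_{E_j}\gtrsim1$, and hence $\|H\|_{E_j}\lesssim\eta^{1/4}$. As $\tr\Gamma=1$, the chosen column satisfies $1\lesssim|G|\le1$, and $G^2\le H$ by the Cauchy--Schwarz inequality. Thus $\deg G\le2\ell$ and $\|G\|_{E_j}\lesssim\eta^{1/8}$ for every $j\in I$.

\emph{Division.} Pick $j\in I$ and divide by $Q_j$ as a polynomial in $x_1$. This gives $G=Q_jG'+P$, where $\deg G'\le2\ell-2$, $|G'|\lesssim1$, and $P$ has degree at most one in $x_1$. Since $P=G$ on $E_j$, Lemma~\ref{elem}(b) gives $|P|\lesssim\eta^{1/8}$. For any other $i\in I$ we have $\|Q_j\|_{E_i}\gtrsim1$, so Lemma~\ref{elem}(a) gives $\|G'\|_{E_i}\lesssim\eta^{1/8}$. Repeat with $G'$ and a new index. After $\ell$ divisions, with a set $I'\subset I$ of indices, the quotient is a constant $a$ and
\[
\Big|G-a\prod_{j\in I'}Q_j\Big|\lesssim\eta^{1/8}.
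\]
Hence $|a|\gtrsim1$. An unused index $i\in I$ would give $|a|=\|a\|_{E_i}\lesssim\eta^{1/8}$, which is impossible. So $\ell=|I|$. After dividing $G$ by its coefficient of $x_1^{2\ell}$, we have $|G-G_c|\lesssim\eta^{1/8}$.

\emph{Factorization.} For $y\in\cB$, the line $y+\R e_1$ misses all the ellipsoids. Thus $t\mapsto Q_j(y+te_1)$ is monic with two conjugate roots, each of squared modulus $Q_j(y)$. The restrictions of $G$ and $G_c$ to this line are monic of degree $2\ell$, with coefficients and roots $\lesssim1$. At a root of either one, the other has modulus $\lesssim\eta^{1/8}$. Their root sets are therefore within Hausdorff distance $\lesssim\eta^{1/(16\ell)}$. It suffices to compute the roots to accuracy $\eta$ and apply Lemma~\ref{interp}.
\end{proof}

Let $F$ be defined as $\hat F$, with $f$ in place of $\hat f$, and let $\theta=(\theta_1,\dots,\theta_{k_0})$. Lemma~\ref{kill}(a) gives $F(\theta)=0$.

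\begin{lem}\label{step3}
The least singular value of $F'(\theta)$ is $\gtrsim1$.
\end{lem}
\begin{proof}
Let $\dot\theta=(\dot Q_j,\dot\Sigma_j)_j$ be a unit tangent vector, so that no $\dot Q_j$ has an $x_1^2$ term. Put $\zeta=|F'(\theta)\dot\theta|$, fix $j$, and write $K=K_{J_j,5}$. The derivative of $KL_j$ is a sum of products, in each of which one factor $L_i$ is replaced by its derivative $\dot L_i$, an operator of degree at most two.

Consider one such product and the index $i_s\in J_j$. Read the product from the right through the $s$th block of \eqref{K}. This part contains at least $m_s-1$ copies of $L_{i_s}$. Its other factors have total degree at most $4+2(m_1+\dots+m_{s-1})=m_s-2$. By Lemma~\ref{kill}(a), the product annihilates $f_{i_s}$. Moreover, every product except $K\dot L_j$ ends in $L_j$ and so annihilates $f_j$. The derivative of $T_j(\vartheta)f$ is therefore $K\dot L_jf$, and $\|K\dot L_jf\|_{4D}\le\zeta$.

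Differentiating $(Q_j+t\dot Q_j)(x+t\dot\Sigma_j\partial)$ at $t=0$ gives
\[
\dot L_j^{\Sigma_j}=\dot Q_j(x)+\nabla Q_j(x)^\top\dot\Sigma_j\partial+\tr(A_j\dot\Sigma_j).
\]
Define $b$ and $W$ for the present $K$ as in the proof of Lemma~\ref{key}; the bound \eqref{W} holds for the same reason. Apply Lemma~\ref{key} to $K\dot L_j$ with $m=b+1$. It gives $\|W\,\nabla Q_j^\top\dot\Sigma_j\nabla Q_j\|_{E_j}^2\lesssim\zeta$, so $|\dot\Sigma_j|^2\lesssim\zeta$ by Lemma~\ref{elem}(a,b).

The operator $K\dot Q_j^{-\Sigma_j}$ differs from $K\dot L_j$ by $\lesssim|\dot\Sigma_j|$. Applying Lemma~\ref{key} to it with $m=b$ gives $\|W\dot Q_j\|_{E_j}^2\lesssim\zeta+\zeta^{1/2}$, and hence $|\dot Q_j|^2\lesssim\zeta+\zeta^{1/2}$. Summing over $j$ yields $1\lesssim\zeta+\zeta^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
On the unit ball about $\theta$, the maps $\hat F-F$ and $\hat F'-F'$ have norm $\lesssim\delta$, and $\hat F'$ is $\rho^C$-Lipschitz. Let $a$ be a sufficiently small fixed negative power of $\rho$, and suppose that $|\vartheta^{(0)}-\theta|\le a$. For small $\delta$, Lemma~\ref{step3} gives $M^+M=I$ and $|M^+|\lesssim1$. Now
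\[
\vartheta^{(t+1)}-\theta=M^+\big[M(\vartheta^{(t)}-\theta)-\hat F(\vartheta^{(t)})+\hat F(\theta)\big]-M^+\hat F(\theta).
\]
If $|\vartheta^{(t)}-\theta|\le a$, the bracket has norm $\lesssim a|\vartheta^{(t)}-\theta|$. Hence
\[
|\vartheta^{(t+1)}-\theta|\le\tfrac12|\vartheta^{(t)}-\theta|+\rho^C\delta .
\]
For small $\delta$ the iterates stay within distance $a$ of $\theta$, and the bound in (a) follows.

It remains to fix the tuning constants. Choose $B_2$ and then $\eta$ so that Lemma~\ref{step2} yields $|\vartheta^{(0)}-\theta|\le a$. Then choose $\omega$, and with it $B_1$, so that Lemmas~\ref{step1} and~\ref{interp}, applied to the quadratics $\xi^\top S_c\xi$, yield $|\hat S_c-S_c|\le\eta$. All these constants are powers of $\rho$ with exponents depending only on $k$. So are the required bound on $\delta$ and the cost of Steps 1 and 2. This proves (a).

For (b), there are $\lesssim1$ monomials of degree at most $5D$, and each has variance $\lesssim1$. Estimate each moment by a median of means with $O(\lambda+D\log\rho)$ blocks. Chebyshev's and Hoeffding's inequalities and a union bound give $\delta\lesssim\sqrt{\lambda/n}$ with probability at least $1-e^{-\lambda}$. Apply (a) with $N=\lceil\log_2n\rceil$.
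\end{proof}

We now remove the separation assumption. The number of clusters can then no longer be estimated uniformly, so we compare sets of parameters.

\begin{thm}\label{nosep}
Suppose only A1 and A2 hold. Let $0<\epsilon<1$, $\lambda\ge1$ and $n\ge(\rho/\epsilon)^C\lambda$. In time $n(\rho/\epsilon)^C$ one can compute a set of at most $k$ pairs that, with probability at least $1-e^{-\lambda}$, is within Hausdorff distance $\epsilon$ of $\{\theta_1,\dots,\theta_{k_0}\}$.
\end{thm}
\begin{proof}
Let $C_0$ be the constant of Theorem~\ref{main}(a), and let $C_1=C_1(k)$ be much larger. Put $\rho_0=\rho/\epsilon$ and $\rho_{t+1}=\rho_t^{C_1}$. Call $t\in\{0,\dots,2k^2\}$ \emph{good} if none of the numbers $|\Sigma_i-\Sigma_j|$ and $|Q_i-Q_j|$ lies in $[1/\rho_{t+1},1/\rho_t)$. There are fewer than $k^2$ such numbers, so a majority of the indices are good.

For good $t$, being at distance less than $1/\rho_{t+1}$ is an equivalence relation on the $\Sigma_j$, and also on the $Q_j$. Replace each by a representative of its class. Transport each $\gamma_j$ to its new ellipsoid by Lemma~\ref{elem}(d), and merge clusters whose parameters have become equal. Affine transport and addition of measures preserve A2. The resulting mixture $f'$ thus satisfies A1--A3 with $\rho_t$ in place of $\rho$. Its parameter set is within $2/\rho_{t+1}$ of the original one, and $\|f'-f\|_{5D}\lesssim1/\rho_{t+1}$.

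With probability at least $1-e^{-\lambda}$, the median-of-means estimate satisfies $\|\hat f-f'\|_{5D}\le\rho_t^{-C_0-4}$ for every good $t$. For each $t$, run Algorithm~\ref{algo} with parameter $\rho_t$ and $N=\lceil\log_2(16/\epsilon)\rceil$. Discard any run that fails, exceeds its time bound or returns more than $k$ pairs. Every good run returns a set within $\epsilon/3$ of the truth. Select an output that is within $2\epsilon/3$ of the outputs of a majority of all the runs. Any good output qualifies. Any qualifying output is within $2\epsilon/3$ of a good one, and hence within $\epsilon$ of the truth.
\end{proof}

Adding an independent uniform unit vector to each observation turns a Gaussian mixture $\sum_j\pi_j\mathcal N(\mu_j,\Sigma_j)$ into an instance of \eqref{model} with $Q_j=|x-\mu_j|^2-1$. Theorem~\ref{nosep} therefore includes the polynomial-time recovery of the means and covariances of a Gaussian mixture with bounded parameters and weights bounded below \citep{mv,bs}. Through the same reduction, the statistical query lower bound of \citet{dks} is evidence that the exponent of $p$ must grow with $k$.

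\section{Extension to Clustering}\label{clust}
Theorem~\ref{main} supplies the ellipsoids needed for the assignment step of PEA. The optimal assignment, however, uses the posterior probabilities $f_j(y)/f(y)$, which also depend on the measures $\gamma_j$. For generic covariances they have an exact expression in terms of $\theta$ and the observable density. The two theorems of this section are proved in Appendix~\ref{appB}. Their constants may depend on the dimension and on the configuration.

\begin{thm}\label{demix}
Suppose that each $\Sigma_j$ is positive definite and that $\Sigma_i-\Sigma_j$ is invertible for $i\ne j$. There are operators $\Lambda_j\in\cD$, depending only on $\theta$, such that for all measures $\gamma_i$ on the $E_i$,
\[
f_j=\Lambda_jf,\qquad\text{and hence}\qquad\mathbb P(\text{cluster }j\mid Y=y)=\frac{(\Lambda_jf)(y)}{f(y)} .
\]
If A1--A3 also hold, the weights $\pi_j$ can be estimated with error $O_P(n^{-1/2})$ without knowledge of $\theta$.
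\end{thm}

Unequal noise, which defeats the usual debiasing methods, thus helps to separate the clusters. When the covariances are equal, the weights are much harder to learn than the ellipsoids. Write $\nu_j$ for the affine image on $E_j$ of the uniform probability on the sphere.

\begin{thm}\label{lower}
Let $k_0=2$ and $\Sigma_1=\Sigma_2=I$. Let $E_1$ and $E_2$ be known ellipsoids that are not dilates of each other about a common center. Let each $\gamma_j$ range over measures with $\nu_j/4\le\gamma_j\le3\nu_j/4$, subject to $\pi_1+\pi_2=1$. There is $A<\infty$ such that, for all large $n$,
\[
\inf_{\hat\pi_1}\sup_{\gamma_1,\gamma_2}\E|\hat\pi_1-\pi_1|\ge n^{-A/\log\log n}.
\]
\end{thm}

These mixtures satisfy A1--A3 with a fixed $\rho$, so the weights could not have been included in Theorem~\ref{main}. A barrier of the same order was found by \citet{at} for learning the components of Gaussian convolutions on two intervals. Here it arises from a common \emph{complex} point of the ellipsoids, which exists even when the real surfaces are far apart.

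\section{Conclusion}\label{con}
Under Gaussian noise, the cluster model proposed by \citet{pea} is polynomially learnable for every fixed number of clusters, although its components are nonparametric. The ellipsoids and the noise covariances can be estimated at the parametric rate. Whether the weights can be estimated as quickly depends on how the covariances differ.

The algorithm uses moments of order $5\cdot9^k$ and is not proposed as a practical replacement for coordinate descent. We have not optimized the exponent $C(k)$, and the estimator of the weights in Theorem~\ref{demix} carries no running time guarantee. Ellipsoids of higher codimension and cluster-specific non-Gaussian noise are not covered.

\begin{thebibliography}{99}
\bibitem[Aragam and Tai(2023)]{at} Aragam, B. and Tai, W.~M. (2023). Tight bounds on the hardness of learning simple nonparametric mixtures. \emph{COLT}. arXiv:2203.15150.
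\bibitem[Azmoodeh et~al.(2022)]{agg} Azmoodeh, E., Gasbarra, D., and Gaunt, R.~E. (2022). Polynomial Stein operators: a noncommutative algebra perspective. arXiv:2212.07321.
\bibitem[Belkin and Sinha(2010)]{bs} Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. \emph{FOCS}.
\bibitem[Brazey et~al.(2023)]{bgp} Brazey, D., Godichon-Baggioni, A., and Portier, B. (2023). A mixture of ellipsoidal densities for 3D data modelling. arXiv:2309.11916.
\bibitem[Bruni and Koch(1985)]{bk} Bruni, C. and Koch, G. (1985). Identifiability of continuous mixtures of unknown Gaussian distributions. \emph{Ann. Probab.}, 13.
\bibitem[Capitao-Miniconi and Gassiat(2023)]{cg} Capitao-Miniconi, J. and Gassiat, \'E. (2023). Deconvolution of spherical data corrupted with unknown noise. \emph{Electron. J. Stat.}, 17.
\bibitem[Chakraborty and Nguyen(2026)]{cn} Chakraborty, S. and Nguyen, X. (2026). Learning mixtures of nonparametric and convolutional measures on effectively low-dimensional affine spaces. arXiv:2604.17236.
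\bibitem[Coutinho(1995)]{cou} Coutinho, S.~C. (1995). \emph{A Primer of Algebraic D-Modules}. Cambridge University Press.
\bibitem[Diakonikolas et~al.(2017)]{dks} Diakonikolas, I., Kane, D.~M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.
\bibitem[Fernando(1990)]{fer} Fernando, S.~L. (1990). Lie algebra modules with finite-dimensional weight spaces, I. \emph{Trans. Amer. Math. Soc.}, 322.
\bibitem[Genovese et~al.(2012)]{gen} Genovese, C.~R., Perone-Pacifico, M., Verdinelli, I., and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.}, 40.
\bibitem[Gonz\'alez-Sanz et~al.(2025)]{gmss} Gonz\'alez-Sanz, A., Mordant, G., Samperio, \'A., and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.
\bibitem[Kukush et~al.(2004)]{kmv} Kukush, A., Markovsky, I., and Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. \emph{Comput. Statist. Data Anal.}, 47.
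\bibitem[Liu and Moitra(2021)]{lm} Liu, A. and Moitra, A. (2021). Settling the robust learnability of mixtures of Gaussians. \emph{STOC}. arXiv:2011.03622.
\bibitem[Matias(2002)]{mat} Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. \emph{ESAIM Probab. Stat.}, 6.
\bibitem[Melikechi and Dunson(2023)]{md} Melikechi, O. and Dunson, D.~B. (2023). Ellipsoid fitting with the Cayley transform. arXiv:2304.10630.
\bibitem[Moitra and Valiant(2010)]{mv} Moitra, A. and Valiant, G. (2010). Settling the polynomial learnability of mixtures of Gaussians. \emph{FOCS}.
\bibitem[Paul et~al.(2020)]{pea} Paul, D., Chakraborty, S., Li, D., and Dunson, D. (2020). Principal Ellipsoid Analysis (PEA): efficient non-linear dimension reduction \& clustering. arXiv:2008.07110.
\bibitem[Song and Dunson(2022)]{sd} Song, H. and Dunson, D.~B. (2022). Curved factor analysis with the Ellipsoid-Gaussian distribution. arXiv:2201.08502.
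\bibitem[Usevich and Markovsky(2016)]{um} Usevich, K. and Markovsky, I. (2016). Adjusted least squares fitting of algebraic hypersurfaces. \emph{Linear Algebra Appl.}, 502.
\bibitem[Vidal et~al.(2005)]{vms} Vidal, R., Ma, Y., and Sastry, S. (2005). Generalized principal component analysis (GPCA). \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 27.
\bibitem[Wu and Yang(2020)]{wy} Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48.
\end{thebibliography}

\appendix
\section{Proofs of the Elementary Estimates}\label{appA}
For a polynomial $P$ of degree at most $m$, Newton's interpolation formula reads
\[
P(y+hx)=\sum_{|\alpha|\le m}(\Delta_h^\alpha P)(y)\prod_a\binom{x_a}{\alpha_a}.
\]
Each forward difference $\Delta_h^\alpha P$ involves at most $2^m$ values on the grid $\{y+h\alpha:|\alpha|\le m\}$, which has at most $(p+1)^m$ points. Let $m$ be bounded in terms of $k$, $|y|\lesssim1$ and $1\lesssim h\lesssim1$. It follows that $|P|$ and the maximum of $|P(x)|$ on this grid agree up to a factor $\rho^C$. The same holds for the supremum on a ball of radius $h$ about $y$.

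\begin{proof}[Proof of Lemma~\ref{elem}]
(a) Choose points of $E_j$ at which $|P(x)|$ and $|P'(x)|$ are largest. Both lie on an ellipse $\mu_j+u\cos t+v\sin t$ contained in $E_j$. On this ellipse, $P$ and $P'$ are trigonometric polynomials of bounded degree. A product of nonzero trigonometric polynomials is nonzero, so compactness gives the inequality with a constant depending only on the degrees.

(b) A polynomial of degree at most one in $x_1$ is affine on each chord parallel to $e_1$. It is therefore bounded by $\|P\|_{E_j}$ on the solid ellipsoid, which contains a ball of radius $1/\rho$. For the second claim, $\nabla Q_j$ takes every direction on $E_j$ and has length $\gtrsim1$ there. Thus a homogeneous $P$ is $\lesssim\|P(\nabla Q_j)\|_{E_j}$ on the unit ball.

(c) Write $V=\sum_ig_i^2$ with $\tr\Gamma=\sum_i|g_i|^2$. Bound each $|g_i|^2$ by $\rho^C$ times the sum of $g_i^2$ over a fixed grid, and add.

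(d) The center $\mu$ and the matrix $rA^{-1/2}$ are $\rho^C$-Lipschitz functions of $Q$ within distance $\rho^{-C}$ of $Q_j$. Use the map $x\mapsto\mu+(r/r_j)A^{-1/2}A_j^{1/2}(x-\mu_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{interp}]
The polynomial $\prod_{i<j}(H_i-H_j)$ has degree at most $k^2$ and norm $\gtrsim1$. To see the latter, use the argument for Lemma~\ref{elem}(a) on a segment in the unit ball. Hence, at some point of the grid $\{5\rho e_2+\alpha/k^2:|\alpha|\le k^2\}$, the values of the $H_i$ are pairwise at least $g=\rho^{-C}$ apart. We may assume $\omega\le g/100$.

At each grid point, find a largest $g/2$-separated subset of the supplied set by a greedy scan. Its size is at most $r$ everywhere, and equals $r$ at the point just described. We thus find $r$, a grid point $y_0$, and $g/2$-separated numbers $z_1,\dots,z_r$. After relabelling, $|z_i-H_i(y_0)|\le\omega$.

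Choose $h=\rho^{-C}\le1/2$ so that each $H_i$ differs from $H_i(y_0)$ by at most $g/10$ at the points $y=y_0+h\alpha$, $|\alpha|\le2$. At such a point, take the element of the supplied set nearest to $z_i$. It is within $g/10+2\omega$ of $z_i$, and within $\omega$ of some $H_j(y)$. Then $|z_i-z_j|\le g/5+4\omega<g/2$, so $j=i$. We now have labelled values with error at most $\omega$, and Newton's formula recovers each $H_i$.
\end{proof}

\paragraph{Caps satisfy A2.} Let $\nu$ be the uniform probability on the unit sphere. By rotation invariance, the reproducing kernel of the polynomials of degree at most $m$ in $L^2(\nu)$ is constant on the diagonal, where it equals the dimension of that space. Hence, on the sphere,
\begin{equation}\label{nik}
\sup P^2\le(p+1)^m\int P^2\,d\nu\qquad(\deg P\le m).
\end{equation}
A uniform point in the cap of radius $a\le1$ about a unit vector $u$ has the form $u\cos t+v\sin t$. Here $v$ is a uniform unit vector orthogonal to $u$, and $t$ is independent of $v$ with density proportional to $\sin^{p-2}t$ on $[0,a]$. By concavity of the sine, this density is at least $1/e$ on $[a-a/p,a]$. Interpolate a trigonometric polynomial $g$ of degree $D$ at $2D+1$ equally spaced points spanning half of this interval, and average over shifts. This gives $\int_{a-a/p}^ag^2\ge(a/p)^C\sup g^2$. The mean of $P^2$ on the cap is therefore at least
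\[
(a/p)^C\,\E_v\sup_tP(u\cos t+v\sin t)^2\ge(a/p)^C\int P^2\,d\nu .
\]
The claim follows from \eqref{nik}.

\section{Theoretical Properties of the Labels and Weights}\label{appB}
\begin{proof}[Proof of Theorem~\ref{demix}]
We first show that, for $i\ne j$ and every $m\ge1$,
\begin{equation}\label{unit}
1=UL_j+VL_i^m\qquad\text{for some }U,V\in\cD .
\end{equation}
Let $\fg$ be the Lie algebra generated by $L_i$ and $L_j$. It consists of operators of degree at most two, and so is finite-dimensional. The vectors of operators
\[
u=x+\Sigma_j\partial-\mu_j,\qquad v=(\Sigma_i-\Sigma_j)^{-1}(x+\Sigma_i\partial-\mu_i)
\]
satisfy $[u_a,u_b]=[v_a,v_b]=0$ and $[v_a,u_b]=\delta_{ab}$. These relations are preserved by $(u,v)\mapsto(Bu,B^{-\top}v)$. With $B=OA_j^{1/2}$ for a suitable orthogonal $O$, we obtain
\[
L_j=\sum_au_a^2-r_j^2,\qquad L_i=\sum_ab_av_a^2-r_i^2,\qquad b_a>0 .
\]
Then $h=[L_i,L_j]=\sum_ab_a(4u_av_a+2)$, and $(\ad h)^sL_j=\sum_a(8b_a)^su_a^2$ for $s\ge1$. Some polynomial vanishes at zero and equals one at every $8b_a$. Thus $\sum_au_a^2\in\fg$, and subtracting $L_j$ shows that $1\in\fg$.

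Let $\mathcal M=\cD/(\cD L_j+\cD L_i^m)$, and let $\bar1$ be the class of $1$. For $L\in\{L_i,L_j\}$, the map $\ad L$ is locally nilpotent on $\cD$. Indeed, an automorphism turns $L$ into a polynomial in $x$, and commutation with a polynomial lowers order. The identity $L^sT=\sum_t\binom st(\ad L)^t(T)L^{s-t}$ then shows that $L$ acts locally nilpotently on $\mathcal M$.

We use a standard local finiteness argument (compare \citealp{fer}). Let $\mathfrak n$ be the span of those elements of $\fg$ that act locally nilpotently on $\mathcal M$. On $\mathcal M$ we have $e^{tL}Xe^{-tL}=e^{t\ad L}X$. So $\mathfrak n$ is stable under $e^{t\ad L}$, and hence under $\ad L$. It contains both generators, and therefore equals $\fg$. Choose a basis $X_1,\dots,X_s$ of $\fg$ acting locally nilpotently. The span $\mathcal M_0$ of the vectors $X_1^{a_1}\cdots X_s^{a_s}\bar1$ is finite-dimensional, and it is $\fg$-stable by the Poincar\'e--Birkhoff--Witt theorem. Every $X_t$ has trace zero on $\mathcal M_0$, and therefore so does $1\in\fg$. Thus $\mathcal M_0=0$, which proves \eqref{unit}.

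To construct $\Lambda_j$, start with $\Lambda=1$. For each $i\ne j$ in turn, take $m>\deg\Lambda$ in \eqref{unit} and replace $\Lambda$ by $VL_i^m\Lambda=(1-UL_j)\Lambda$. The new operator still fixes $f_j$ and annihilates the clusters already treated. It annihilates $f_i$ by Lemma~\ref{kill}(a). At the end, $\Lambda_jf=f_j$ as functionals. Both sides are continuous functions with Gaussian tails, so equality of their moments implies pointwise equality.

For the weights, define the polynomial $P_j$ by $\langle u,P_j\rangle=\langle\Lambda_ju,1\rangle$. Taking point masses for the $\gamma_i$ shows that
\begin{equation}\label{unb}
\E P_j(x+Z)=\mathbf 1\{i=j\}\qquad\text{for }x\in E_i,\ Z\sim\mathcal N(0,\Sigma_i).
\end{equation}
Theorem~\ref{main}(a) with empirical moments gives $\hat\theta-\theta=O_P(n^{-1/2})$. Among all mixtures \eqref{model} with parameter $\hat\theta$, let $\tilde f$ be one nearest to the empirical law in the norm
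\[
\|u\|_*^2=\sum_\alpha\langle u,x^\alpha\rangle^2/(\alpha!)^2,
\]
and let $\hat\pi_j$ be its weights. This is the $L^2$ norm of the moment generating function on the unit torus in $\mathbb C^p$, and a minimizer exists by weak compactness. In this norm, the empirical law is within $O_P(n^{-1/2})$ of $f$. So is the mixture with parameter $\hat\theta$ obtained by transporting the $\gamma_j$ as in Lemma~\ref{elem}(d). Hence $\|\tilde f-f\|_*=O_P(n^{-1/2})$. By \eqref{unb},
\[
\hat\pi_j=\langle\tilde f,P_j\rangle+O(|\hat\theta-\theta|)=\langle f,P_j\rangle+O_P(n^{-1/2})=\pi_j+O_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
The hypothesis says that $Q_2-Q_1$ is not constant. By Lemma~\ref{elem}(b), $Q_2$ is not constant on $E_1$. On some central ellipse of $E_1$ it is therefore a nonconstant real trigonometric polynomial, and such a polynomial has a complex zero. This gives $z\in\mathbb C^p$ with $Q_1(z)=Q_2(z)=0$.

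In affine coordinates that make $E_j$ the unit sphere, write $z=a+\mathrm ib$. Then $a^\top b=0$ and $|a|^2-|b|^2=1$. Hence $z=u\cos(\mathrm it)+v\sin(\mathrm it)$ for real orthonormal $u,v$ and some $t\ge0$. A trigonometric polynomial $g$ of degree $m$ satisfies $|g(\mathrm it)|\le e^{mt}\sup_\R|g|$. Also, \eqref{nik} implies $\|P\|_{E_j}\le(p+1)^m\int|P(x)|\,d\nu_j$. So there is $A_0>1$ such that, for all $m\ge1$,
\[
|P(z)|\le A_0^m\int|P(x)|\,d\nu_j\qquad(\deg P\le m,\ j=1,2).
\]
By the Hahn--Banach theorem, there are real functions $h_j$, bounded by one in modulus, with $\int Ph_j\,d\nu_j=A_0^{-m}\operatorname{Re}P(z)$ for all real $P$ of degree at most $m$. Put
\[
\gamma_1^\pm=(\tfrac12\pm\tfrac14h_1)\nu_1,\qquad\gamma_2^\pm=(\tfrac12\mp\tfrac14h_2)\nu_2 .
\]
Both choices are admissible, and their values of $\pi_1$ differ by $A_0^{-m}/2$. The two probability measures $\gamma_1^\pm+\gamma_2^\pm$ have the same moments up to order $m$.

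We finish by the usual moment comparison (see \citealp{wy}). Let $\Delta_\alpha$ be the differences of the moments, and let $R$ bound all coordinates on $E_1\cup E_2$. In terms of Hermite polynomials, $(f^+-f^-)/\varphi_I=\sum_\alpha\Delta_\alpha\mathrm{He}_\alpha/\alpha!$. The Cauchy--Schwarz inequality gives
\[
\|f^+-f^-\|_{L^1}^2\le\sum_{|\alpha|>m}\frac{\Delta_\alpha^2}{\alpha!}\le4\sum_{s>m}\frac{(pR^2)^s}{s!}.
\]
For $m=\lceil3\log n/\log\log n\rceil$ and large $n$, this is at most $n^{-2}$. The two laws of the sample are then within total variation distance $1/2$. Le Cam's two-point inequality bounds the maximal risk below by $A_0^{-m}/8$, which proves the theorem.
\end{proof}
\end{document}
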